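# Controllability Indices Determine the Convergence Order of Convex Optimization-Based Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang's approximate Bellman operator writes each successor state as a convex combination of all grid points and optimizes the weights together with the action. Its known error bound is of first order, and the proof uses only the vertices of one cell. We determine what the distant grid points contribute, for linear systems with arbitrary convex costs. With $M\asymp\delta^{-n}$ prescribed nodes in $\mathbb R^n$, the best possible worst-case $L^1$ error has exact order $\delta^{2n/(n+\kappa)}$. The integer $\kappa$ is a sum of controllability indices: it counts the directions that the controller reaches before the noise does. This order is attained on randomly rotated Cartesian grids, without smoothness or strong convexity. We also find the optimal exponent in every $L^p$ norm. If $\kappa\ge1$, weights restricted to nearby grid points cannot exceed first order. On a given Cartesian grid, the order of uniform convergence is exactly $1+1/(2\omega+1)$, where $\omega$ is a Diophantine exponent of the noise directions.

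## 1. Introduction

Numerical dynamic programming (DP) in a continuous state space stores a value function at finitely many nodes and must extend it to other states. Yang [1] merges this extension with the minimization over actions. Each successor state is a convex combination of the nodes, and the weights are decision variables. For linear systems with convex costs, this gives one convex program per node and an error $O(\delta)$ on a grid of spacing $\delta$.

The program has a weight for every node, however far it lies from the successor state. These variables cause the superlinear running times reported in [1], yet the error analysis sets them to zero outside one cell. A variant in [1] that uses only this cell has the same first-order bound. We ask whether the distant weights improve the order of convergence, and which features of the control system decide by how much.

Earlier work on DP can be divided according to how the nodes are chosen. In the first group they are prescribed. Classical results give convergence and first-order bounds for Lipschitz data [2, 3]. Methods that exploit convexity are analyzed in [1, 4, 5]. We know of no bound beyond first order for the operator of [1] with general nonsmooth convex costs.

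In the second group the nodes depend on the costs, as in stochastic dual DP [6] and the associated inner approximations [7]. A known Lipschitz convex function can be approximated uniformly within $O(M^{-2/n})$ from $M$ tailored nodes [8]. This paper belongs to the first group, and its lower bounds do not apply to tailored nodes.

The closest work outside DP is by Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel [9]. They determine optimal rates, in some cases up to logarithms, for recovering convex functions from samples in $L^p$. They also show that linear methods on tensor grids are generally suboptimal for $1<p<\infty$. Without dynamics, control or noise, our question becomes a recovery problem of that kind, and we claim no novelty for that case. In DP the error is integrated against the law of the controlled state, and feedback can concentrate that law on the kinks of the value function. Grid arithmetic is also known to govern the stencils needed for elliptic equations [10] and discrete convexity constraints [11]. Mirebeau [11] averages over grid orientations to bound stencil sizes.

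We prove three results for the system $x_{t+1}=Ax_t+Bu_t+C\xi_t+w_t$, where $\xi_t$ has a density and $w_t$ has finite support. First, we find the optimal convergence exponent over all prescribed node sets, in every $L^p$ norm (Theorems 1 and 2). It equals $2n/(n+\kappa)$ in $L^1$ and $2n/(2n-\operatorname{rank}C)$ in $L^\infty$, where $\kappa$ is found by a rank computation on $(A,B,C)$. The upper bounds also hold for the cost of the computed policy. Second, whenever either exponent lies strictly between one and two, the whole gain over first order is due to the distant weights (Theorem 3). Third, for each individual Cartesian grid, we give the worst-case uniform error up to constant factors (Theorem 4).

Several tools are borrowed. Lemma 3 is a measure-weighted analogue of the volume-sensitive count of Macbeath regions in [12]. We prove it by integrating the Hessian determinant of a logarithmic Laplace transform, a device used by Klartag [13]. Lemma 4 adapts the random lattice estimate of Bárány and Matoušek [14]. Reading the weights as a mean-preserving random jump is standard in dual quantization [15].

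Section 2 describes the problem and defines the exponents. Sections 3 and 4 prove the upper and lower bounds, and Section 5 evaluates them on examples.

## 2. The Setup

### 2.1 Notation

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\mathcal B(y,s)$ for a closed ball, and $\mathcal E^\circ$ for the polar of a centered ellipsoid $\mathcal E$. Given a subspace $P$, we split $z=z_P+z_\perp$ orthogonally. The norm of $L^p(\mathcal Z_0)$ is $\|\cdot\|_p$.

Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p$, the horizon, the system, the noise laws, and the state and action domains. They never depend on the costs, the nodes or $\delta$. The parameter $\delta$ is always below a small constant of this kind.

### 2.2 Linear-Convex Dynamic Programs

Consider the system
$$x_{t+1}=Ax_t+Bu_t+C\xi_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subseteq\mathbb R^m .$$
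The sequences $(\xi_t)$ and $(w_t)$ are i.i.d. and independent of each other. The vector $\xi_t\in\mathbb R^l$ has a bounded density with compact support, and $w_t$ has finite support. We allow $C=0$, which gives the finite noise model of [1]. The objective is to minimize $\mathbb E[\sum_{t<K}r_t(x_t,u_t)+q(x_K)]$.

**Assumption 1.**

1. The set $\mathcal U$ is nonempty, convex and compact, and $\mathcal Z_0,\dots,\mathcal Z_K$ are convex bodies. For some $\rho>0$, every possible successor of a pair in $\mathcal Z_t\times\mathcal U$ lies in $\mathcal Y_{t+1}:=\{y:\mathcal B(y,2\rho)\subseteq\mathcal Z_{t+1}\}$.
2. The costs $r_t:\mathcal Z_t\times\mathcal U\to[0,1]$ and $q:\mathcal Z_K\to[0,1]$ are continuous and convex.
3. $\operatorname{rank}[A\ B\ C]=n$.

The first item is the domain inclusion of [1] with a margin. If the third fails, all successors lie in finitely many proper affine subspaces. "Worst case" always means the supremum over costs as in the second item.

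The optimal value functions satisfy $v_K^\star=q$ and $v_t^\star=T_tv_{t+1}^\star$, where
$$(T_tv)(x):=\inf_{u\in\mathcal U}\ r_t(x,u)+\mathbb E\,v(Ax+Bu+C\xi+w).$$
Fix an optimal Borel Markov policy $\pi^\star$.

Set $V:=K+1$ and $L:=V/\rho$. If $v:\mathcal Z_t\to[0,V]$ is convex, its subgradients on $\mathcal Y_t+\mathcal B(0,\rho)$ have norm at most $L$.

### 2.3 Nodes and the Approximate Bellman Operator

For $1\le t\le K$, let $X_t\subseteq\mathcal Z_t$ be a set of at most $M$ nodes whose convex hull contains $\mathcal Y_t+\mathcal B(0,\rho)$. Define
$$(\Gamma_tv)(y):=\min\Big\{\sum_{x\in X_t}\gamma_xv(x):\ \gamma\ge0,\ \sum_x\gamma_x=1,\ \sum_x\gamma_xx=y\Big\}.$$
The approximate value functions are
$$\hat v_K:=q,\qquad \hat v_t:=T_t\Gamma_{t+1}\hat v_{t+1}\quad\text{on all of }\mathcal Z_t. \tag{2.1}$$
Let $\hat\pi$ be a Borel policy that selects minimizers in (2.1), and let $v_0^{\hat\pi}$ be its true cost.

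For finite noise, (2.1) is the convex program of [1, Section 3.1], because the weights of different scenarios decouple once $u$ is fixed. If $C\ne0$, an implementation replaces $\xi$ by a finitely supported $\xi'$ with values in the support of $\xi$. Since $\Gamma_t\hat v_t$ is $L$-Lipschitz on $\mathcal Y_t$, this changes $\hat v_0$ by $O(\mathbb E|\xi-\xi'|)$, uniformly in the nodes. We leave this quadrature error aside.

We use three kinds of nodes.

- A *Cartesian grid* is $X_t=\delta Q\mathbb Z^n\cap\mathcal Z_t$, where $Q$ is orthogonal. Here $M\asymp\delta^{-n}$.
- *Randomly rotated grids* use independent Haar-distributed matrices $Q_1,\dots,Q_K$ at the $K$ stages.
- A *$\delta^n$-net* meets every ellipsoid in $\mathcal Z_t$ of volume at least $\delta^n$. Ellipsoids have finite VC dimension. By the $\varepsilon$-net theorem [16, 17], $O(\delta^{-n}\log(1/\delta))$ independent uniform points therefore form such a net with probability at least $1/2$.

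Lemma 4 below, applied to balls of radius $\rho$, shows that all three satisfy the convex hull condition.

### 2.4 The Exponents

The matrix
$$[\,C,\ B,\ AC,\ AB,\ \dots,\ A^{t-1}C,\ A^{t-1}B,\ A^t\,] \tag{2.2}$$
has rank $n$, by Assumption 1 and induction on $t$. Scan its columns from left to right, and *keep* each column that is not in the span of its predecessors. Let $\nu_t$, $\kappa_t$ and $\iota_t$ be the numbers kept from the blocks $A^iC$, the blocks $A^iB$, and the last block, respectively.

Then $\nu_t+\kappa_t+\iota_t=n$ and $\nu_1=\operatorname{rank}C$, and both $\nu_t$ and $\kappa_t$ are nondecreasing. Put $\kappa:=\kappa_K$. For $K\ge n$, this is the sum of those controllability (Kronecker) indices [18] of $(A,[C\ B])$ that belong to the columns of $B$.

For $1\le p\le\infty$, define
$$\alpha_p:=\min_{1\le t\le K}\ \min_{j\in\{0,\iota_t\}}\ \frac{2n\,(1+j/p)}{n+\kappa_t+j}. \tag{2.3}$$
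The inner minimum is attained at $j=0$ when $p\le n+\kappa_t$, and at $j=\iota_t$ otherwise. In particular,
$$\alpha_p=\frac{2n}{n+\kappa}\quad(1\le p\le n),\qquad \alpha_\infty=\frac{2n}{2n-\operatorname{rank}C}.$$

## 3. Upper Bounds

Assumption 1 is in force throughout this section.

### 3.1 Propagation of the Error

Since $\hat v_t$ is defined and convex between the nodes, we can accumulate its error along the true optimal trajectory. That trajectory does not depend on the nodes.

**Lemma 1.** *Each $\hat v_t$ is convex with values in $[0,V]$, and*
$$0\le v_0^{\hat\pi}-v_0^\star\le\hat v_0-v_0^\star\le\sum_{t=1}^Kg_t,\qquad g_t(x):=\mathbb E_x^{\pi^\star}\big[(\Gamma_t\hat v_t-\hat v_t)(x_t)\big].$$

*Proof.* The range is clear. Convexity and the first two inequalities follow as in [1]. Indeed, $\Gamma_tv$ is always convex, and partial minimization preserves convexity. Jensen's inequality then gives $\Gamma_t\hat v_t\ge\hat v_t$. Hence $\hat v_t(x)\ge r_t(x,\hat\pi_t(x))+\mathbb E^{\hat\pi}[\hat v_{t+1}(x_{t+1})\mid x_t=x]$, and iteration gives $\hat v_0\ge v_0^{\hat\pi}\ge v_0^\star$.

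Using the action $\pi_t^\star(x)$ in (2.1), we obtain
$$(\hat v_t-v_t^\star)(x)\le\mathbb E^{\pi^\star}\big[(\Gamma_{t+1}\hat v_{t+1}-\hat v_{t+1})(x_{t+1})+(\hat v_{t+1}-v^\star_{t+1})(x_{t+1})\mid x_t=x\big].$$
Iteration proves the last inequality. ∎

The next lemma limits how much any feedback, however irregular, can concentrate the state.

**Lemma 2.** *For every Borel Markov policy, $1\le t\le K$, $y\in\mathbb R^n$ and $s>0$,*
$$\sup_{x\in\mathcal Z_0}\mathbb P_x(|x_t-y|\le s)\lesssim s^{\nu_t},\qquad \int_{\mathcal Z_0}\mathbb P_x(|x_t-y|\le s)\,dx\lesssim s^{n-\kappa_t}.$$

*Proof.* Condition on all the $w_i$. We have
$$x_t=A^tx_0+\sum_{i=0}^{t-1}A^i\big(C\xi_{t-1-i}+Bu_{t-1-i}+w_{t-1-i}\big).$$
Let $\Pi_i$ be the projection onto the orthogonal complement of the first $2i$ blocks of (2.2). The event $|x_t-y|\le s$ implies each of the events
$$\Omega_i:=\{|\Pi_i(x_t-y)|\le s\},\qquad 0\le i\le t.$$

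For $i<t$, the vector $\Pi_ix_t$ equals $\Pi_iA^iC\xi_{t-1-i}$ plus a function of $x_0,\xi_0,\dots,\xi_{t-2-i}$. Given these latter variables, $\Omega_i$ has probability $\lesssim s^{\operatorname{rank}(\Pi_iA^iC)}$. This rank is the number of columns kept from $A^iC$.

Integrating out $\xi_{t-1},\dots,\xi_0$ in that order gives the factor $s^{\nu_t}$. The remaining event $\Omega_t$ confines $\Pi_tA^tx_0$ to a ball of radius $s$. Since $\Pi_tA^t$ has rank $\iota_t$, the corresponding initial states have volume $\lesssim s^{\iota_t}$. ∎

### 3.2 Approximation at One Stage

In this subsection we drop the stage index and fix a convex function $v:\mathcal Z\to[0,V]$. A probability measure $\mu$ on $\mathcal Y$ is *$(\beta,d)$-spread* if $\mu(\mathcal B(y,s))\le\beta s^d$ for all $y$ and all $s>0$. Here $d\in\{0,\dots,n\}$. Implicit constants do not depend on $v$, $\mu$, $\beta$ or $h$.

We first show that, at most points, $v$ is nearly affine on an ellipsoid of large volume.

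**Lemma 3.** *For $0<h\le V$, there are centered ellipsoids $\mathcal E_h(y)\subseteq\mathcal B(0,\rho)$, continuous in $y\in\mathcal Y$, with the following properties.*

1. *If $\eta_y\in\partial v(y)$, then $v(y+z)\le v(y)+\eta_y\cdot z+h$ for all $z\in\mathcal E_h(y)$.*
2. *If $\mu$ is $(\beta,d)$-spread, then $\int(\operatorname{vol}\mathcal E_h(y))^{-2}\,d\mu(y)\lesssim\beta h^{d-2n}$.*

*Proof.* Let $v^c(\eta):=\sup_{x\in\mathcal Z}(\eta\cdot x-v(x))$, a finite convex function on $\mathbb R^n$. The subgradient bound gives
$$v(x)=\max_{|\eta|\le L}\big(\eta\cdot x-v^c(\eta)\big),\qquad x\in\mathcal Y+\mathcal B(0,\rho). \tag{3.1}$$
For $y\in\mathbb R^n$, define
$$\psi(y):=\log\int_{|\eta|\le L}\exp\Big(\frac{\eta\cdot y-v^c(\eta)}h\Big)\,d\eta,$$
and let $m_y$ be the probability measure proportional to the integrand. Then $|\nabla\psi|\le L/h$ and $\nabla^2\psi(y)=h^{-2}\operatorname{Cov}(m_y)$. With $a_n:=4^{n+2}e\,(1+n!)$, set
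$$G(y):=a_n\nabla^2\psi(y)+\rho^{-2}I,\qquad \mathcal E_h(y):=\{z:z^\top G(y)z\le1\}.$$

*Property 1.* On $\mathcal B(0,L)$, the function $\phi(\eta):=(v(y)+v^c(\eta)-\eta\cdot y)/h$ is continuous, convex and nonnegative, and it vanishes at $\eta_y$. Thus $D:=\{\eta\in\mathcal B(0,L):\phi(\eta)\le1\}$ is a convex body, and
$$\{\phi\le s\}\subseteq\eta_y+s(D-\eta_y)\qquad(s\ge1). \tag{3.2}$$
It follows that
$$\int e^{-\phi}=\int_0^\infty e^{-s}\operatorname{vol}\{\phi\le s\}\,ds\le(1+n!)\operatorname{vol}D.$$
So $m_y$ dominates $(e(1+n!))^{-1}$ times the uniform law on $D$.

Let $b$ be the oscillation of $\eta\mapsto\eta\cdot z$ on $D$. Shrink $D$ by the factor $1/4$ about a maximizer, and also about a minimizer. The values of $\eta\cdot z$ on these two copies are separated by $b/2$. On one copy, therefore, they stay at least $b/4$ from the $m_y$-mean. Each copy has volume $4^{-n}\operatorname{vol}D$, so $z^\top\operatorname{Cov}(m_y)z\ge b^2/a_n$.

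For $z\in\mathcal E_h(y)$ this gives $b\le h$. By (3.2), $(\eta-\eta_y)\cdot z\le h\max\{1,\phi(\eta)\}$. Now (3.1) yields
$$v(y+z)-v(y)-\eta_y\cdot z=\max_{|\eta|\le L}\big[(\eta-\eta_y)\cdot z-h\phi(\eta)\big]\le h.$$

*Property 2.* The matrix $G$ is the Jacobian of the injective map $y\mapsto a_n\nabla\psi(y)+\rho^{-2}y$. The image of $\mathcal Z$ has diameter $\lesssim1/h$. Hence $\int_{\mathcal Z}\det G\lesssim h^{-n}$.

If $|y-y'|\le h/L$, then $m_y\le e^2m_{y'}$. Since a variance is a minimum of second moments, $G(y)\preceq e^2G(y')$. Take determinants and average over $y'\in\mathcal B(y,h/L)$, which lies in $\mathcal Z$ for $y\in\mathcal Y$. Fubini's theorem gives
$$\int\det G\,d\mu\lesssim h^{-n}\int_{\mathcal Z}\det G(y')\,\mu(\mathcal B(y',h/L))\,dy'\lesssim\beta h^{d-2n}.$$
Finally, $(\operatorname{vol}\mathcal E_h(y))^{-2}$ is a constant multiple of $\det G(y)$. ∎

These ellipsoids can be very thin, so exploiting their volume requires distant nodes. We say that $X$ *surrounds $y$ within $\mathcal E$* if $y\in\operatorname{conv}(X\cap(y+\mathcal E))$. The linear term in Property 1 cancels in a convex combination, so
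$$X\text{ surrounds }y\text{ within }\mathcal E_h(y)\quad\Longrightarrow\quad(\Gamma v-v)(y)\le h. \tag{3.3}$$

We use Banaszczyk's transference theorem [19]: for any lattice in Euclidean $\mathbb R^n$, the covering radius times the length of a shortest nonzero dual vector is at most $n/2$.

**Lemma 4.** *Let $\mathcal E$ be a centered ellipsoid with $y+\mathcal E\subseteq\mathcal Z$, and suppose that $X$ does not surround $y$ within $\mathcal E$.*

1. *If $X$ is a $\delta^n$-net, then $\operatorname{vol}\mathcal E<(2\delta)^n$.*
2. *If $X=\delta Q\mathbb Z^n\cap\mathcal Z$, then $n\delta\mathcal E^\circ$ contains a nonzero point of $Q\mathbb Z^n$.*

*Moreover, for Haar-distributed $Q$ and every origin-symmetric convex body $D$,*
$$\mathbb P\big(Q\mathbb Z^n\cap D\ne\{0\}\big)\lesssim\operatorname{vol}D. \tag{3.4}$$

*Proof.* By strict separation, a closed half of $y+\mathcal E$ contains no node. This half contains a translate of $\frac12\mathcal E$, which proves the first claim.

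In the second case, the covering radius of $\delta Q\mathbb Z^n$ in the norm with unit ball $\mathcal E$ is at least $1/2$. By transference, the dual lattice $\delta^{-1}Q\mathbb Z^n$ has a nonzero point in $n\mathcal E^\circ$.

For (3.4), let $r_D$ be the radial function of $D$, and let $\sigma$ be the uniform law on the sphere. A union bound gives
$$\sum_{k\in\mathbb Z^n\setminus0}\mathbb P(Qk\in D)=\int\#\{k\ne0:|k|\le r_D\}\,d\sigma\le3^n\int r_D^n\,d\sigma\lesssim\operatorname{vol}D.\qquad∎$$

**Proposition 1.** *Let $\mu$ be $(\beta,d)$-spread. If $X$ is a $\delta^n$-net, then*
$$\int(\Gamma v-v)\,d\mu\lesssim(\beta\delta^{2n})^{1/(2n-d)}.$$
*If $X$ is a randomly rotated grid and $(n,d)\ne(2,2)$, the same bound holds in expectation.*

*Proof.* Let $H:=(\beta\delta^{2n})^{1/(2n-d)}$. For a net, (3.3), Lemmas 3 and 4, and Markov's inequality give
$$\mu\{\Gamma v-v>h\}\le\mu\{\operatorname{vol}\mathcal E_h<(2\delta)^n\}\lesssim(H/h)^{2n-d}.$$
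For a rotated grid, note that $\operatorname{vol}(n\delta\mathcal E^\circ)\asymp\delta^n/\operatorname{vol}\mathcal E$. The same lemmas and the Cauchy–Schwarz inequality give
$$\mathbb E\,\mu\{\Gamma v-v>h\}\lesssim\delta^n\int\frac{d\mu}{\operatorname{vol}\mathcal E_h}\lesssim(H/h)^{(2n-d)/2}.$$
Both left-hand sides are at most one and vanish for $h>V$. Both exponents exceed one, so integration over $h$ proves the claims. ∎

When $\mu$ lies on a flat, there is a bound for each individual grid. For a subspace $P$, define
$$\theta_P(\delta,Q):=\max_{k\in Q\mathbb Z^n\setminus0}\ \frac{\delta^2}{\delta|k|+|k_P|^2}. \tag{3.5}$$
Note that $\delta^2/2\le\theta_P\le\delta$ and $\theta_{\mathbb R^n}\le\delta^2$.

**Proposition 2.** *Let $X=\delta Q\mathbb Z^n\cap\mathcal Z$. If a probability measure $\mu$ on $\mathcal Y$ has density at most $\beta$ on a translate of $P$, then*
$$\int(\Gamma v-v)\,d\mu\lesssim(1+\beta)\,\theta_P(\delta,Q).$$
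*For $P=\{0\}$, the measure $\mu$ is a point mass.*

*Proof.* Put $h:=\theta_P$ and $\mathcal E:=\{z:|z_P|^2/h+|z_\perp|^2/h^2\le9n^2\}$. A vector $k\in n\delta\mathcal E^\circ$ satisfies $h|k_P|^2+h^2|k_\perp|^2\le\delta^2/9$. Since $h\le1$, this implies $h(\delta|k|+|k_P|^2)\le4\delta^2/9$. By (3.5), no nonzero point of $Q\mathbb Z^n$ does so. Thus $X$ surrounds every $y\in\mathcal Y$ within $\mathcal E$.

Let $(e_i)$ be an orthonormal basis of $P$, and set $a:=3n\sqrt{nh}\le\rho$. The function $z\mapsto v(y+z)-v(y)-\eta_y\cdot z$ is nonnegative, convex and $2L$-Lipschitz on $\mathcal B(0,\rho)$. For $z\in\mathcal E$, we have $|z_\perp|\le3nh$ and $z_P\in\operatorname{conv}\{0,\pm ae_i\}$. Therefore
$$(\Gamma v-v)(y)\le6nLh+\sum_i\big[v(y+ae_i)+v(y-ae_i)-2v(y)\big].$$
Each bracket is nonnegative. Its integral along a chord of $\mathcal Y$ parallel to $e_i$ telescopes to two integrals of first differences over intervals of length $a$. It is therefore at most $2La^2$. Integration over the chords proves the claim. ∎

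### 3.3 Error Bound and Convergence

**Theorem 1 (Upper Bound).**

1. *If the $X_t$ are $\delta^n$-nets, then for all costs and $1\le p\le\infty$,*
$$\|\hat v_0-v_0^\star\|_p\lesssim\delta^{\alpha_p},$$
*with an extra factor $(\log(1/\delta))^{1/p}$ if $p=n+\kappa_t$ for some $t$.*
2. *On randomly rotated grids, for any fixed costs,*
$$\mathbb E\|\hat v_0-v_0^\star\|_1\lesssim\delta^{2n/(n+\kappa)},\qquad \mathbb E\|\hat v_0-v_0^\star\|_\infty\lesssim\delta^{2n/(2n-\operatorname{rank}C)}.$$

*The same bounds hold with $v_0^{\hat\pi}$ in place of $\hat v_0$.*

*Proof.* By Lemma 1, it suffices to bound each $g_t$. Put
$$h_0:=\delta^{2n/(n+\kappa_t)},\qquad h_1:=\delta^{2n/(n+\kappa_t+\iota_t)}.$$

*Nets.* Lemma 2 and Proposition 1 with $d=\nu_t$ give $g_t\le ch_1$ everywhere, for a constant $c\ge1$. This settles $p=\infty$.

Suppose that $\{g_t>h\}$ has volume $s>0$, and draw $x_0$ uniformly from this set. By Lemma 2, the law of $x_t$ is $(\beta,n-\kappa_t)$-spread with $\beta\lesssim1/s$. Proposition 1 gives $h\lesssim(\delta^{2n}/s)^{1/(n+\kappa_t)}$, that is, $s\lesssim\delta^{2n}h^{-n-\kappa_t}$. Consequently,
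$$\|g_t\|_p^p\lesssim h_0^p+\delta^{2n}\int_{h_0}^{ch_1}h^{p-1-n-\kappa_t}\,dh.$$
If $p\ne n+\kappa_t$, this is $\lesssim h_0^p+h_1^{p+\iota_t}$. Otherwise it is $\lesssim h_0^p\log(1/\delta)$. These are the exponents in (2.3).

*Rotated grids, $p=1$.* Let $\mu$ be the law of $x_t$ under $\pi^\star$ when $x_0$ is uniform on $\mathcal Z_0$. It does not depend on the rotations, and it is $(\beta,n-\kappa_t)$-spread with $\beta\lesssim1$. The function $\hat v_t$ depends only on $Q_{t+1},\dots,Q_K$. Conditioning on these matrices and applying Proposition 1 gives $\mathbb E\|g_t\|_1\lesssim h_0$. In the excluded case $n=2$, $\kappa_t=0$, the measure $\mu$ has a bounded density, and Proposition 2 with $P=\mathbb R^2$ gives the same bound.

*Rotated grids, $p=\infty$.* Let $P:=\operatorname{ran}C$ and $d:=\dim P$. Given $x_{t-1}$ and $w_{t-1}$, the state $x_t$ has a bounded density on a translate of $P$. Proposition 2 gives, for every choice of rotations,
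$$\|g_t\|_\infty\lesssim\theta_P(\delta,Q_t). \tag{3.6}$$
If $\theta_P>h$, then $Q_t\mathbb Z^n$ has a nonzero point in $\{|k|\le\delta/h,\ |k_P|\le\delta/\sqrt h\}$. By (3.4), this has probability $\lesssim\delta^nh^{-(2n-d)/2}$. Integration gives $\mathbb E\theta_P\lesssim\delta^{2n/(2n-d)}$ unless $n=d=2$. In that case $\theta_P\le\delta^2$ always holds. ∎

**Remark 1.** Adding nodes can only decrease $\hat v_0$, which stays above $v_0^\star$. The union of the $K$ rotated grids can therefore be used at every stage, giving one common family of nodes as in [1]. The ellipsoids appear only in the analysis, and the algorithm never computes them.

## 4. Lower Bounds

The lower bounds hold for a wider class of methods. A *scheme of radius $R\in(0,\infty]$* replaces $(\Gamma_tv)(y)$ in (2.1) by $\sum_{x\in X_t}\gamma_{t,x}(y)v(x)$. Here $\gamma_t(y)$ is any Borel choice of probability weights with barycenter $y$ and support in $\mathcal B(y,R)$. The weights may depend on the costs in any way. We write $\tilde v_t$ for the resulting functions.

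Method (2.1) is such a scheme with $R=\infty$. On a Cartesian grid, multilinear interpolation and the bi-level method of [1, Section 4.2] have $R=\sqrt n\,\delta$.

### 4.1 Costs That Confine the State

Call a pair of subspaces $(S,P)$ *confining at stage $\tau$* if there are matrices $F_0,\dots,F_{\tau-1}$ with the following property. Every solution of $y_{i+1}=(A+BF_i)y_i+C\xi_i$, with $y_0\in S$ and arbitrary $\xi_i\in\mathbb R^l$, satisfies $y_\tau\in P$.

The next lemma shows that linear feedback attains the concentration allowed by Lemma 2.

**Lemma 5.** *For $1\le\tau\le K$ and $j\in\{0,\iota_\tau\}$, there is a confining pair at stage $\tau$ with $\operatorname{codim}S=j$ and $\operatorname{codim}P=\kappa_\tau+j$. For $\tau=1$ and $j=\iota_1$, it has $P=\operatorname{ran}C$.*

*Proof.* Let $P$ be spanned by the columns of (2.2), with $t=\tau$, kept from the blocks $A^iC$. If $j=0$, include those kept from the last block as well. Define
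$$\mathcal R_i:=\operatorname{ran}[B,\dots,A^{i-1}B],\qquad S_i:=\{x:A^ix\in P+\mathcal R_i\},$$
so that $S_0=P$.

Let $i<\tau$. Each column of $A^iC$ is a combination of columns kept up to that block, so $\operatorname{ran}C\subseteq S_i$. If $x\in S_{i+1}$, then $Ax+Bu\in S_i$ for some $u$. Choosing such a $u$ on a basis gives a matrix $F_{\tau-1-i}$ with $(A+BF_{\tau-1-i})S_{i+1}\subseteq S_i$. Hence $(S_\tau,P)$ is confining.

If $j=0$, then $P+\mathcal R_\tau=\mathbb R^n$ and $S_\tau=\mathbb R^n$. Otherwise $P+\mathcal R_\tau$ is the span of all blocks but the last. Then $S_\tau=\ker(\Pi_\tau A^\tau)$, with $\Pi_\tau$ as in Lemma 2, and this has codimension $\iota_\tau$. ∎

To use these feedbacks we need enough control authority. For the rest of this section, we add the following to Assumption 1.

**Assumption 2.** The set $\mathcal U$ contains $\mathcal B(0,R_0)$, where $R_0$ is sufficiently large in terms of $A$, $B$, $C$, $K$, $\mathcal Z_0$ and the noise supports.

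**Proposition 3.** *Let $(S,P)$ be a pair from Lemma 5, with $j=\operatorname{codim}S$. There are constants $c_0,c_1>0$ for which the following holds. Define*
$$\Psi(y):=\min_{x\in X_\tau}\Big\{|(x-y)_\perp|+|x-y|^2+(|x-y|-c_1R)_+\Big\},$$
*and suppose that $0<h\le1$ satisfies*
$$\operatorname{vol}\{y\in\mathcal Z_\tau:\Psi(y)<h\}\le c_0. \tag{4.1}$$
*Then there are costs for which every scheme of radius $R$ has $\|\tilde v_0-v_0^\star\|_p\gtrsim h^{1+j/p}$. If the nodes are random and satisfy (4.1) almost surely, there are deterministic costs for which this holds in expectation.*

*Proof.* *Step 1: the costs.* Fix a ball $\mathcal B(x^\circ,3\sigma)\subseteq\mathcal Z_0$ and an atom $\bar w$ of the law of $w$. Let $\Omega:=\{w_0=\dots=w_{\tau-1}=\bar w\}$.

For parameters $\bar x\in\mathcal B(x^\circ,\sigma)$ and $b\in[-1,1]^{m\tau}$, consider the reference trajectory
$$y_0=x\in\mathcal Z_0,\qquad y_{i+1}=(A+BF_i)y_i+Bb_i+C\xi_i+w_i.$$
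We take $R_0$ in Assumption 2 so large that its controls $F_iy_i+b_i$ always lie in $\mathcal U$. Let $a$ be the value of $y_\tau$ obtained with $x=\bar x$, $\xi_i=0$ and $w_i=\bar w$. Set
$$r_i(x,u):=\lambda|u-F_ix-b_i|\quad(i<\tau),\qquad f(x):=|(x-a)_\perp|+|x|^2,$$
where $\lambda$ is a constant chosen below. Charge $f$ at stage $\tau$ and nothing afterwards. Dividing all costs by one constant puts their values in $[0,1]$, so we ignore this normalization. The reference trajectory is admissible, and hence $v_0^\star(x)\le\mathbb Ef(y_\tau)$.

*Step 2: a pointwise bound.* Fix $\varepsilon>0$. Starting from $\tilde x_0=x$, choose actions $\tilde u_i$ that are $\varepsilon$-optimal for the scheme. After each transition, jump to a node drawn with the scheme's weights, using fresh randomness. Then
$$\tilde x_{i+1}=A\tilde x_i+B\tilde u_i+C\xi_i+w_i+\zeta_i,$$
where $|\zeta_i|\le R$, and $\zeta_i$ has mean zero given the entire sequences $\xi$ and $w$. With $D:=\sum_{i<\tau}|\tilde u_i-F_i\tilde x_i-b_i|$, we have
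$$\tilde v_0(x)+\tau\varepsilon\ge\mathbb E[\lambda D+f(\tilde x_\tau)].$$
By linearity, $\tilde x_\tau-y_\tau=z'+z''$, where for a constant $c_1$,
$$|z'|\le c_1D,\qquad|z''|\le c_1R,\qquad\mathbb E[z''\mid\xi,w]=0.$$

Let $\eta:=2y_\tau$ on $\Omega$, and elsewhere let $\eta$ be the least-norm subgradient of $f$ at $y_\tau$. Then $\eta$ is a function of $(\xi,w)$, and $|\eta|\le c_2$ for a constant $c_2$. Write $z:=\tilde x_\tau-y_\tau$. Convexity off $\Omega$ and the triangle inequality on $\Omega$ give
$$f(\tilde x_\tau)-f(y_\tau)\ge\eta\cdot z+\mathbf 1_\Omega\big(|z_\perp|+|z|^2-2|(y_\tau-a)_\perp|\big).$$
The term $\eta\cdot z''$ has mean zero. With $\lambda:=c_1(c_2+1)$, we also have
$$\lambda D+\eta\cdot z'\ge|z'|\ge(|z|-c_1R)_+.$$
Since $\tilde x_\tau$ is a node and $\varepsilon$ is arbitrary,
$$\tilde v_0(x)-v_0^\star(x)\ge\mathbb E\Big[\mathbf 1_\Omega\big(\Psi(y_\tau)-2|(y_\tau-a)_\perp|\big)\Big]. \tag{4.2}$$

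*Step 3: averaging.* Write $x-\bar x=s+s'$ with $s\in S$ and $s'\in S^\perp$. By confinement, $|(y_\tau-a)_\perp|\lesssim|s'|$ on $\Omega$. Choose a constant $0<c_3\le\sigma$ so that this distance is at most $h/8$ whenever $x-\bar x$ lies in
$$\mathcal W:=\{s+s':|s|\le\sigma,\ |s'|\le c_3h\}.$$
Then $\bar x+\mathcal W\subseteq\mathcal Z_0$ and $\operatorname{vol}\mathcal W\gtrsim h^j$.

Draw $\bar x$, $b$ and $x-\bar x\in\mathcal W$ independently and uniformly. Given $\Omega$ and $x-\bar x$, the state $y_\tau$ is an affine function of $(\bar x,b,\xi)$. Its linear part is onto, because $b$ parametrizes the control sequence bijectively and (2.2) has rank $n$. Thus $y_\tau\in\mathcal Z_\tau$ has a conditional density bounded by a constant $c_4$.

Take $c_0:=1/(2c_4)$. By (4.1), $\Psi(y_\tau)\ge h$ with conditional probability at least $1/2$. The average of the right-hand side of (4.2) is therefore at least $\mathbb P(\Omega)h/4$. For some fixed $(\bar x,b)$, the same holds for its average over $x\in\bar x+\mathcal W$. Hölder's inequality gives the claim. For random nodes, take the expectation over the nodes before fixing $(\bar x,b)$. ∎

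### 4.2 Arbitrary Prescribed Nodes

**Theorem 2 (Lower Bound).** *For any deterministic or random node sets with at most $M$ points per stage, and any $1\le p\le\infty$, there are costs for which every scheme satisfies*
$$\mathbb E\|\tilde v_0-v_0^\star\|_p\gtrsim M^{-\alpha_p/n}.$$

*Proof.* Choose $(\tau,j)$ attaining the minimum in (2.3), and take the pair from Lemma 5. Put $k:=\kappa_\tau+j=\operatorname{codim}P$. The set $\{\Psi<h\}$ is covered by $M$ translates of $\{|z_\perp|<h,\ |z_P|<\sqrt h\}$. Its volume is thus $\lesssim Mh^{(n+k)/2}$. So (4.1) holds when $h$ is a small constant times $M^{-2/(n+k)}$, and Proposition 3 applies. ∎

Theorems 1 and 2 show that $\alpha_p$ is the optimal exponent for every $p$. The bounds match up to constants for $p=1$ and $p=\infty$, and up to logarithmic factors otherwise.

### 4.3 Local Weights

**Theorem 3 (Distant Nodes Are Necessary).** *Consider any nodes as in Theorem 2, and a scheme of radius $R=WM^{-1/n}$ with $W\ge1$. Let $(p,k)$ be either $(1,\kappa)$ or $(\infty,n-\operatorname{rank}C)$. If $k\ge1$, there are costs for which*
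$$\mathbb E\|\tilde v_0-v_0^\star\|_p\gtrsim M^{-1/n}\,W^{-(n-k)/k}.$$

*Proof.* Use Lemma 5 with $(\tau,j)=(K,0)$ in the first case and $(1,\iota_1)$ in the second. In both cases $\operatorname{codim}P=k$ and $j/p=0$. The set $\{\Psi<h\}$ is covered by $M$ translates of $\{|z_\perp|<h,\ |z_P|<c_1R+h\}$. For $h\le R$, its volume is $\lesssim Mh^kR^{n-k}$. Apply Proposition 3 with $h$ a small constant times $M^{-1/n}W^{-(n-k)/k}$. ∎

On a grid, bounded $W$ means that the weights extend over a bounded number of cells. For $k\ge1$, such schemes are at best first order, even after random rotation. For $1\le k<n$, attaining the optimal order requires $R\gtrsim M^{-1/(n+k)}$.

### 4.4 A Given Cartesian Grid

Let $P:=\operatorname{ran}C$. The Diophantine exponent of the noise directions relative to the grid is
$$\omega:=\inf\Big\{s\ge0:\ \inf_{k\in Q\mathbb Z^n\setminus0}|k|^s|k_P|>0\Big\}\in[0,\infty].$$

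**Theorem 4 (Exact Uniform Error).** *On the grid $\delta Q\mathbb Z^n$, with constants independent of $Q$,*
$$\sup_{\text{costs}}\|\hat v_0-v_0^\star\|_\infty\ \asymp\ \theta_P(\delta,Q)=\max_{k\in Q\mathbb Z^n\setminus0}\frac{\delta^2}{\delta|k|+|k_P|^2}.$$
*The order of uniform convergence is*
$$\liminf_{\delta\to0}\frac{\log\theta_P(\delta,Q)}{\log\delta}=1+\frac1{2\omega+1}.$$

*Proof.* The upper bound follows from Lemma 1 and (3.6).

For the lower bound, take $(\tau,j)=(1,\iota_1)$ in Lemma 5, and let $k$ attain the maximum. The points $y\in\mathcal Z_1$ with $\operatorname{dist}(k\cdot y,\delta\mathbb Z)<\varepsilon\delta$ lie in parallel slabs of period $\delta/|k|\le1$. Their volume is $\lesssim\varepsilon$. Fix a constant $\varepsilon\le1$ that makes it at most $c_0$.

For any other $y$ and any node $x$, the difference $z=x-y$ satisfies
$$\varepsilon\delta\le|k\cdot z|\le|k||z_\perp|+|k_P||z|.$$
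One of the last two terms is at least $\varepsilon\delta/2$. So either $|z_\perp|\ge\varepsilon\theta_P/2$ or $|z|^2\ge\varepsilon^2\theta_P/4$. Proposition 3 with $h=\varepsilon^2\theta_P/4$ and $p=\infty$ gives the lower bound.

It remains to compute the order. If $s>\omega$, then for some $c,c'>0$ and all nonzero $k\in Q\mathbb Z^n$,
$$\delta|k|+|k_P|^2\ge\delta|k|+c|k|^{-2s}\ge c'\delta^{2s/(2s+1)}.$$
Hence $\theta_P=O(\delta^{1+1/(2s+1)})$. If $0\le s<\omega$, infinitely many $k$ satisfy $|k_P|\le|k|^{-s}$. At $\delta=|k|^{-2s-1}$, each of them gives $\theta_P\ge\frac12\delta^{1+1/(2s+1)}$. Let $s$ tend to $\omega$. The bounds $\delta^2/2\le\theta_P\le\delta$ supply the missing side when $\omega=0$ or $\omega=\infty$. ∎

## 5. Examples

We evaluate the formulas on three systems, with domains satisfying Assumptions 1 and 2.

### 5.1 The Linear System of Yang's Experiment

In [1, Section 5.1], $n=2$, $C=(1,1)^\top$, and $B$ has rank two. Take the uniform noise before it is sampled. Then $\nu_t=\kappa_t=1$ and $\iota_t=0$, so $\alpha_p=4/3$ for every $p$.

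On the axis-parallel grid used there, $k=(1,-1)^\top$ is orthogonal to the noise. Thus $\omega=\infty$, and the worst-case uniform order is exactly one. The faster convergence observed in [1] concerns one particular cost.

Now turn the grid so that the noise has slope $\sqrt2$ in grid coordinates. This number is badly approximable, so $\omega=1$. The same convex program then has uniform error $O(\delta^{4/3})$ for all convex costs, and no prescribed nodes give a better order. The bi-level method cannot exceed first order on either grid.

### 5.2 A Chain of Integrators

Let $Ae_1=e_1$ and $Ae_i=e_i+e_{i-1}$ for $i\ge2$. Take $B=e_n$, $C=e_{n-k}$ with $0\le k<n$, and $K\ge n$. The control columns kept in (2.2) are $B,\dots,A^{k-1}B$. Hence
$$\kappa=k,\qquad \alpha_1=\frac{2n}{n+k},\qquad \alpha_\infty=\frac{2n}{2n-1}.$$
The $L^1$ order is set by the number of integrators between the actuator and the noise. When $k=0$, a single scalar noise gives second order in every dimension.

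### 5.3 Finite Noise

If $C=0$, then $\kappa=\operatorname{rank}[B,AB,\dots,A^{K-1}B]$. For a system that is controllable in $K$ steps, the first-order bound of [1] is therefore optimal in every $L^p$ norm, whichever nodes are prescribed. For every other system with $C=0$, randomly rotated grids give an $L^1$ order strictly above one.

## 6. Conclusions

The distant weights in Yang's convex program let it exploit thin regions on which the value function is almost affine. The gain is limited by how far feedback can concentrate the state, which is decided by the column scan (2.2). With prescribed nodes, $\Theta(\varepsilon^{-(n+\kappa)/2})$ of them are necessary and sufficient for expected $L^1$ accuracy $\varepsilon$.

We have not tracked how the constants depend on the horizon or the dimension, and logarithmic gaps remain for $1<p<\infty$. The lower bounds use stage-dependent costs and concern the computed value. Whether the cost of the computed policy can converge at a higher worst-case order remains open.
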